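# Snaking of modulated traveling pulses in a two-population neural field: a proof for an open set of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habib and Veltz observed numerically that modulated traveling pulses of the Wilson–Cowan field on the line snake when the ratio $\tau$ of the two time constants is varied. We prove that such snaking occurs for a nonempty open set of parameters. The firing rate is logistic, the inhibitory kernel is Gaussian, and the excitatory kernel is a Gaussian plus two narrow Gaussians of arbitrarily small mass. No wave and no spectral property is assumed. We obtain a smooth branch of modulated pulses with infinitely many nondegenerate folds, at each of which stability changes. At one value of $\tau$, infinitely many nonlinearly stable modulated pulses coexist. The pulses are glued from an oscillating front and a steady back, which we find by reducing the motion of a front to an equation of walking-droplet type. The parameters lie in a regime of high gain, strong recurrent inhibition and large $\tau$, far from the simulated values.

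**Highlights.**

- Stable modulated fronts and pulses exist in a homogeneous neural field with smooth firing rate, for an open set of parameters.
- For these parameters the modulated pulses snake, with alternating stability.
- A criterion for snaking, stated in terms of a modulated front and a steady back, gives the asymptotic positions of the folds.

## 1. Introduction

Propagating activity is a common feature of cortical recordings [MCRS18], and the Wilson–Cowan field [WC73] is the standard model in which excitation and inhibition produce it. Its pulses need not move rigidly. Harris and Ermentrout [HE18] saw in simulations *modulated traveling pulses* (MTPs), whose shape oscillates as they advance. Habib and Veltz [HV24] followed MTPs by numerical continuation in $\tau$. They found a branch that folds back and forth while the pulse widens and seems to approach a modulated front. Their theorems take a wave as given, and the snaking remained a numerical observation.

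We prove that this scenario occurs in the model, with the same bifurcation parameter. We choose the gain, weights and thresholds in an asymptotic regime, and we add to the Gaussian excitatory kernel a short-range component of small mass.

Existence proofs for waves in neural fields mostly concern rigid profiles. Examples are the fronts of [EM93, Dys18], the pulses of [Fay13], and the Heaviside constructions from [Ama77] to [Dys25]. For Heaviside rates, stability can be read from an explicit Evans function [CO04, San07]. Oscillating fronts induced by an inhomogeneous input were studied in [BF04]. Closest to our setting, Folias [Fol17] located Hopf points of traveling bumps in a Heaviside two-population field and simulated the traveling breathers. We know of no earlier proof that a homogeneous neural field on the line with a smooth firing rate has even one stable MTP. For a three-component reaction–diffusion system, fronts with oscillating speed were obtained from a Bogdanov–Takens point in [CHIR19], and we borrow this idea.

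That oscillatory tails lock two fronts at a sequence of distances goes back to [CER87]. For profiles that solve an ODE, there is a rigorous theory of heteroclinic loops and snaking [CDT90, Lin90, KW05, BKLSW09], whose hypotheses have been verified by computer in some examples [BDL25]. Snaking has also been studied for stationary bumps of inhomogeneous neural fields [AS15] and for rigid traveling pulses [MARMG22]. Our gluing follows the general strategy of [Lin90, San98]. However, the profiles here depend on time and the equation is nonlocal, so the spatial dynamics of [SS01] is not directly available. We work with the period map instead.

Section 2 presents the model and Section 3 describes the mechanism informally. The results are stated in Section 4. Section 5 collects general facts on stable waves, and Section 6 proves the snaking criterion. Section 7 constructs the front and the back at infinite gain, and Section 8 returns to finite gain. Section 9 discusses what remains open.

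## 2. The neural field model

We consider, for $x\in\mathbb R$,

$$
\begin{aligned}
\partial_t u&=-u+S(a_{ee}K_e*u-a_{ei}K_i*v-\theta_e),\\
\tau\,\partial_t v&=-v+S(a_{ie}K_e*u-a_{ii}K_i*v-\theta_i),
\end{aligned}
\qquad S(I)=\frac1{1+e^{-\beta I}}. \tag{1}
$$

Let $G_\sigma$ be the centered Gaussian density of variance $\sigma^2$. The kernels are

$$
K_i=G_{\sigma_i},\qquad K_e=(1-\delta_1-\delta_2)G_{\sigma_e}+\delta_1G_{\sigma_1}+\delta_2G_{\sigma_2},\qquad \delta_1,\delta_2\ge0,\quad \delta_1+\delta_2<1. \tag{2}
$$

They are positive, even, decreasing in $|x|$ and of mass one. The computations of [HV24] use $\delta_1=\delta_2=0$. We write

$$p=(\beta,a_{ee},a_{ei},a_{ie},a_{ii},\theta_e,\theta_i,\delta_1,\delta_2,\sigma_1,\sigma_2).$$

The *clamped model* is (1) restricted to functions independent of $x$.

**Remark 1.** Measure time in units of $\tau$ and put $w=(K_e*u,K_i*v)$. Then

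$$
\dot w=-Lw+\mathcal N(w),\qquad \mathcal N(w)=\mathbf K*N(w),\qquad L=\operatorname{diag}(\tau,1),\quad \mathbf K=\operatorname{diag}(K_e,K_i). \tag{3}
$$

Here $N:\mathbb R^2\to\mathbb R^2$ is bounded with all its derivatives, and depends smoothly on $\tau$ and $p$. An affine change of each component of $w$ preserves this form. Bounded entire solutions of (1) and (3) correspond one to one, through $(u,v)(t)=\int_0^\infty e^{-sL}N(w(t-s))\,ds$. We work with (3).

## 3. Informal description of the mechanism

Nothing in this section is used in the proofs.

A wide pulse consists of a front, which switches the tissue from a lower state $w^-$ to an upper state $w^+$, and of a back, which switches it off at a distance $\ell$ behind. Suppose that their mean speeds $c_F,c_B$ agree at $\tau=\tau_*$, and that the wake of the front oscillates in space like $e^{\nu_0\xi}$. One expects, on average over a period,

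$$
\dot\ell\approx (c_F-c_B)'(\tau_*)\,(\tau-\tau_*)+\operatorname{Re}(Je^{-\nu_0\ell})
$$

for some constant $J$. The equilibria of this equation lie on a snaking curve. If the front is modulated, so are the pulses.

The main difficulty is to find a stable modulated front and a stable back of the same speed. At high gain a front is described by its position $X(t)$. Strong recurrent inhibition makes long waves relax almost at once, while a Gaussian kernel hardly excites short waves. The memory of the medium is then carried by a narrow band of wave numbers, and in suitable units

$$
F(\dot X(t))-\int_0^\infty\sin\big(X(t)-X(t-s)\big)\frac{e^{-s}}s\,ds=\mu . \tag{4}
$$

This is an overdamped relative of the trajectory equation of a droplet walking on its own wave field [ORB13, Val22]. The friction $F$ comes from excitation and the force $\mu$ from the threshold. A back obeys (4) with $-\mu$.

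The short-range part of $K_e$ makes $F$ concave. For a suitable $F$, equation (4) has a Bogdanov–Takens point at $\mu=0$, $\dot X=1$. Near it, a small $\mu$ pushes the front through a supercritical Hopf bifurcation and leaves the back stable. The oscillation slows the front down, which allows the two speeds to match. The same band of wave numbers produces the oscillating wake.

## 4. Notations and main results

### 4.1. Notations

Let $Y^k$ be the space of $C^k$ functions $\mathbb R\to\mathbb R^2$ that have limits at $\pm\infty$ and whose derivatives of orders $1,\dots,k$ tend to zero there. We write $\|\cdot\|$ for the supremum norm and for operator norms, $\partial$ for the space derivative, and

$$\rho_df=f(\cdot+d),\qquad \hat f(\nu)=\int_{\mathbb R} e^{-\nu x}f(x)\,dx .$$

The map $\mathcal N$ is smooth from $Y^0$ to every $Y^k$, with bounded derivatives. Hence (3) defines a smooth flow $\Phi_t$ on $Y^0$. We write $\dot w$ for the right side of (3), and set

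$$
\mathcal P(w,T,d,\tau)=\rho_d\Phi_T(w),\qquad M=D_w\mathcal P .
$$

### 4.2. Stable waves

**Definition 1.** A *wave* is a nonconstant solution $w\in Y^0$ of $\mathcal P(w,T,d,\tau)=w$, with $T>0$, whose limits at $\pm\infty$ are equilibria. Its mean speed is $c=d/T$. It is *steady* if $\Phi_tw=\rho_{-ct}w$ for all $t$, and *modulated* if $\partial w$ and $\dot w$ are linearly independent. An MTP is a modulated wave with equal limits.

Waves are smooth by Lemma 1 below, and $M$ fixes $\partial w$ and $\dot w$.

**Definition 2.** A wave is *stable* if $M^n$ converges in norm, at a geometric rate, to a projection $\Pi$ onto $\operatorname{span}\{\partial w,\dot w\}$.

This is a condition on the whole spectrum of $M$. For a steady wave it does not depend on $T$. It implies nonlinear exponential orbital stability in the supremum norm, with asymptotic shifts in space and time (Lemma 5).

### 4.3. Snaking of modulated traveling pulses

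Let $(w_F,T_*,d_*)$ be a modulated wave at $\tau=\tau_*$, with limit $w^+$ at $-\infty$ and $w^-$ at $+\infty$. We call it the *front*. Let $w_B$, the *back*, be a steady wave of the same mean speed with the two limits exchanged. Put

$$W_\ell=w_F+\rho_\ell w_B-w^+ .$$

**Definition 3.** A *snaking branch* is a $C^\infty$ curve of MTPs $(w_\ell,T_\ell,d_\ell,\tau(\ell))$, $\ell\ge\ell_0$, with the following properties.

1. The quantity $\|w_\ell-W_\ell\|+|T_\ell-T_*|+|d_\ell-d_*|$ tends to zero exponentially as $\ell\to\infty$.
2. There are $Z\in\mathbb C\setminus\{0\}$, $\nu_0\in\mathbb C\setminus\mathbb R$ and $\eta'>\operatorname{Re}\nu_0>0$ such that
$$
\tau(\ell)=\tau_*+\operatorname{Re}(Ze^{-\nu_0\ell})+O(e^{-\eta'\ell}), \tag{5}
$$
and every derivative of the remainder is $O(e^{-\eta'\ell})$. The function $\tau(\ell)$ has infinitely many critical points (*folds*), all nondegenerate.
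3. The open arcs between consecutive folds consist alternately of stable MTPs and of MTPs for which $M$ has exactly one eigenvalue outside the closed unit disk.

**Theorem 1.** *Fix $\sigma_e,\sigma_i>0$ and $0<\delta_0<1$. There is a nonempty open set of parameters $p$, with $\delta_1+\delta_2<\delta_0$ and all entries other than the thresholds positive, for which (1)–(2) has the following properties.*

1. *The clamped model has exactly three equilibria.*
2. *At some $\tau_*>0$, the lower and upper equilibria are joined by a stable modulated front and by a stable steady back, of the same positive mean speed.*
3. *This front and this back generate a snaking branch of MTPs.*

By (5), the branch crosses $\tau=\tau_*$ infinitely often on stable arcs, with widths tending to infinity. So **infinitely many stable MTPs, distinct modulo shifts, coexist at $\tau_*$**.

### 4.4. A criterion for snaking

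Theorem 1 follows from a criterion that is valid for any $p$.

**Hypothesis 1.** The front and the back are stable, with common mean speed $c>0$. The mean speeds $c_F(\tau),c_B(\tau)$ of their continuations (Lemma 3) satisfy $\Delta:=c_F'(\tau_*)-c_B'(\tau_*)\ne0$.

In the frame $\xi=x-ct$, the linearization at $w^+$ is $A_+=c\partial-L+\mathbf K*DN(w^+)$. Its symbol is $\hat A(\nu)=c\nu-L+\hat{\mathbf K}(\nu)DN(w^+)$.

**Hypothesis 2.** There is $\eta>0$ with $c\eta<\min(1,\tau_*)$ such that:

- for $|\operatorname{Re}\nu|\le\eta$, the eigenvalues of $\hat A(\nu)$ have negative real parts;
- in $|\operatorname{Re}\nu|\le2\eta$, the function $\det\hat A$ has exactly two zeros $\nu_0,\bar\nu_0$. They are simple and nonreal, and $0<\operatorname{Re}\nu_0<2\eta$.

Lemma 6 will show that the time average of $w_F-w^+$ in the moving frame is $\operatorname{Re}(e^{\nu_0\xi}\mathbf p)+O(e^{2\eta\xi})$ for some $\mathbf p\in\mathbb C^2$, and that $w_B-w^+=O(e^{-2\eta\xi})$. Write the projection of the back as $\Pi_Bf=\psi_3(f)\,\partial w_B$.

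**Hypothesis 3.** $J:=\psi_3\big(\mathbf K*[(DN(w_B)-DN(w^+))\,e^{\nu_0\xi}\mathbf p]\big)\ne0$.

**Theorem 2.** *Under Hypotheses 1, 2 and 3 there is a snaking branch, with $Z=-J/\Delta$. Its stable arcs are those on which $\Delta\,\tau'(\ell)>0$.*

## 5. Stability and persistence of waves

Lemmas 1, 3 and 4 will be applied to (3) on $Y=Y^0$, and to its infinite-gain limit on $Y=Y^1$. In both cases $\mathcal N$ commutes with translations, acts on the limits at $\pm\infty$ as the clamped nonlinearity, and is at least $C^1$ from an open subset of $Y$ to every $Y^j$.

The map $\mathcal P$ is not differentiable in $d$ on $Y$. This is a familiar difficulty [SSW99], which here can be removed explicitly. Put

$$
E=e^{-TL}\rho_d,\qquad \mathcal R=\sum_{n\ge0}E^n(\mathcal P-Ew),\qquad\text{so that}\qquad w-\mathcal P=(1-E)(w-\mathcal R). \tag{6}
$$

Note that $\|E\|<1$.

**Lemma 1.** *The map $\mathcal R$ takes values in every $Y^j$, and is as smooth in $(w,T,d,\tau)$ as $\mathcal N$. For each $n$, the operator $M^n-E^n$ depends continuously in norm on $(w,T,d,\tau)$. For (3), the derivatives of $\mathcal R$ are bounded, and this continuity is uniform, when $w$ is bounded in $Y^1$ and $(T,d,\tau)$ stays in a compact set.*

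*Proof.* We have
$$\mathcal P-Ew=\rho_d\int_0^Te^{-(T-s)L}\mathcal N(\Phi_sw)\,ds .$$
The integral has the stated smoothness with values in every $Y^j$, and $(d,f)\mapsto\rho_df$ is $C^r$ from $\mathbb R\times Y^{j+r}$ to $Y^j$. The derivatives of order $r$ of the $n$-th term of (6) are $O((1+n)^r\|E\|^n)$, so the series can be differentiated.

By equivariance,
$$M^n=\rho_{nd}\,D\Phi_T(\rho_{-(n-1)d}w)\cdots D\Phi_T(w).$$
Each factor $D\Phi_T$ is $e^{-TL}$ plus an operator that gains one derivative and depends continuously on the data. This proves the claims on $M^n-E^n$. ∎

The next lemma is proved in Appendix B.

**Lemma 2.** *Let $M_j$ be a bounded sequence of operators on a Banach space. Let $\Pi_jf=\sum_{i=1}^r\psi_{i,j}(f)\phi_{i,j}$, where the vectors and functionals are bounded in $j$ and $\psi_{i,j}(\phi_{k,j})\to\delta_{ik}$. Suppose that, for some $C$ and $\varrho<1$,*

$$
\limsup_{j\to\infty}\|M_j^n-\Pi_j\|\le C\varrho^n\qquad\text{for all }n\ge1 . \tag{7}
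$$

*Then, for large $j$, the spectrum of $M_j$ consists of a part in $|z|\le(1+\varrho)/2$ and of $r$ eigenvalues, counted with multiplicity, that tend to $1$. Their spectral projection $P_j$ satisfies $\|P_j-\Pi_j\|\to0$ and $\|(M_j-1)P_j\|\to0$. On $\ker P_j$, the operator $1-M_j$ has a uniformly bounded inverse.*

**Lemma 3.** *Let $\mathcal N$ depend on a further parameter, and suppose that $\mathcal N$ and its first derivatives in $(w,\tau)$ are jointly continuous, with values in every $Y^j$. Then a stable steady or modulated wave continues to a family of stable waves of the same type, locally unique up to shifts. The family is $C^1$ in $\tau$. The family, its $\tau$-derivative and $\Pi$ are jointly continuous in the parameters.*

*Proof.* Let $w_*$ be the wave. We solve $w=\mathcal R$ together with $\Pi(w-w_*)=0$. In the modulated case the unknowns are $(w,T,d)$, and the derivative
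$$
(z,\delta T,\delta d)\mapsto\big((1-E)^{-1}[(1-M)z-\delta T\,\dot w_*-\delta d\,\partial w_*],\ \Pi z\big)
$$
is invertible. In the steady case we fix $T$ and argue in the same way. Local uniqueness then shows that $\Phi_tw$ is a translate of $w$ for small $t$, so $w$ is steady.

Evaluating $M^n\to\Pi$ at $\pm\infty$ shows that the limits of $w_*$ are linearly stable in the clamped model. The limits of $w$ are nearby fixed points of the clamped time-$T$ map, so they are the continued equilibria.

Along any sequence of parameters tending to the initial ones, the proof of Lemma 1 gives
$$
\limsup_j\|M_j^n-\Pi\|\le\|M^n-\Pi\|+2\|E\|^n. \tag{8}
$$
So Lemma 2 applies. The range of $P_j$ contains $\partial w$ and $\dot w$, and by dimension it is spanned by them. Hence the wave is stable. ∎

**Lemma 4.** *Let $s\mapsto(w,T,d,\tau)$ be a $C^1$ curve of modulated waves. Let $P$ be a real spectral projection of $M$ of rank three whose range contains $\partial w$ and $\dot w$. Let $\psi=\psi P\neq0$ vanish on these two vectors. Then the eigenvalues of $M$ on the range of $P$ are $1,1,m$, where $m$ is real and*

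$$
(1-m)\,\psi(\partial_sw)=\tau'(s)\,\psi(\partial_\tau\mathcal P). \tag{9}
$$

*Proof.* The functionals with the properties of $\psi$ form a line invariant under $\psi\mapsto\psi M$, so $\psi M=m\psi$. Differentiate $w=\mathcal P$ in $s$ and apply $\psi$, using $\partial_T\mathcal P=\dot w$ and $\partial_d\mathcal P=\partial w$. ∎

The last lemma is the standard statement for a normally attracting manifold of fixed points.

**Lemma 5.** *Let $w$ be a stable wave of (3). Every solution starting close enough to $w$ in $Y^0$ stays close to $\Phi_tw$. It converges exponentially to $\rho_{s_1}\Phi_{t+s_2}w$ for some small $s_1,s_2$. The same holds in the variables $(u,v)$.*

*Proof.* Fix $T$ and $d$. Then $\mathcal P$ is a smooth map of $Y^0$. The shifts $w_s$ of $w$ form a manifold of fixed points, tangent to the range of $\Pi$. In the coordinates $w_s+z$, with $z\in\ker\Pi$, the map is
$$
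(s,z)\mapsto\big(s+O(\|z\|),\ Mz+O((|s|+\|z\|)\|z\|)\big).
$$
In an equivalent norm, $M$ is a contraction on $\ker\Pi$. So $z$ decays geometrically and $s$ converges. The difference of two solutions $(u,v)$ solves a stable linear ODE forced by the difference of the terms $N(w)$, which gives the last claim. ∎

## 6. Snaking near a front and a back

We assume Hypotheses 1, 2 and 3 and work in the frame $\xi=x-ct$. There $w_F(t)=\rho_{ct}\Phi_tw_F$ has period $T_*$, and $\langle\cdot\rangle$ denotes the time average. Put
$$\phi_1=\partial w_F,\qquad\phi_2=\dot w_F,\qquad\phi_3=\partial w_B,$$
where $\dot w_F$ is still the right side of (3) at $w_F$. Write the projection of the front as $\Pi_Ff=\psi_1(f)\phi_1+\psi_2(f)\phi_2$. We use the weights
$$
\varpi_F=\min(1,e^{\eta\xi}),\qquad\varpi_B=\min(1,e^{-\eta\xi}).
$$

### 6.1. Tails

**Lemma 6.** *Under Hypotheses 1 and 2,*
$$
|w_F(t)-w^+|+|\partial w_F(t)|\le C\varpi_F,\qquad |w_B-w^+|\le C\varpi_B^2,\qquad|\partial w_B|\le C\varpi_B,
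$$
$$
|\psi_1(f)|+|\psi_2(f)|\le C\|\varpi_Ff\|,\qquad|\psi_3(f)|\le C\|\varpi_Bf\| .
$$
*Moreover $\langle w_F\rangle-w^+=\operatorname{Re}(e^{\nu_0\xi}\mathbf p)+O(e^{2\eta\xi})$ on $\mathbb R$, where*
$$
\mathbf p=2\operatorname{Res}_{\nu_0}(\hat A^{-1}\hat{\mathbf K})\,\hat r(\nu_0),\qquad r=\big\langle N(w_F)-N(w^+)-DN(w^+)(w_F-w^+)\big\rangle. \tag{10}
$$

*Proof.* The operator $M_+=e^{T_*A_+}$ is $E$ plus a convolution with a kernel in $L^1(e^{\eta|\xi|}d\xi)$. Since $c\eta<\min(1,\tau_*)$, the series $\sum E^n$ converges among the measures that integrate $e^{\eta|\xi|}$. By Hypothesis 2 and Wiener's lemma (Appendix B), $(1-M_+)^{-1}$ is the convolution with such a measure. It is therefore bounded for the three norms $\|\varpi_F^jf\|$, $j=-1,0,1$.

Let $B(\xi,t)$ be a bounded matrix that tends to $DN(w^+)$ as $\xi\to-\infty$, uniformly in $t$. Let $\tilde M$ be the time-$T_*$ map of
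$$f_t=c\partial f-Lf+\mathbf K*(Bf).$$
Let $M_1$ be the same map with $B$ replaced by $\chi B+(1-\chi)DN(w^+)$, where the cutoff $\chi$ equals $1$ for $\xi\le-R-1$ and $0$ for $\xi\ge-R$. For large $R$, the operator $M_1-M_+$ is small in the three norms, so $1-M_1$ is invertible in each.

The coefficients of $\tilde M$ and $M_1$ differ only where $\varpi_F$ is bounded below. Duhamel's formula thus gives
$$
\|\varpi_F^{-1}(\tilde M-M_1)f\|\le C\|f\|,\qquad\|(\tilde M-M_1)f\|\le C\|\varpi_Ff\| .
$$

Take first $f=w_F-w^+$ and the secant matrix $B=\int_0^1DN(w^++sf)\,ds$. Then $f=\tilde Mf$, so $f=(1-M_1)^{-1}(\tilde M-M_1)f$ and $|f|\le C\varpi_F$. The bound on $\partial w_F$ follows by differentiating $\mathbf K$ in
$$
f(\xi,t)=\int_0^\infty e^{-sL}\,\mathbf K*[N(w_F)-N(w^+)](\xi+cs,t-s)\,ds .
$$
Take next $B=DN(w_F)$. Then $\psi_i=\psi_i\tilde M$ for $i=1,2$, so $\psi_i=\psi_i(\tilde M-M_1)(1-M_1)^{-1}$. This gives the bound on $\psi_i$. The same arguments apply to the back, with $\varpi_B$.

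It follows that $|r|\le C\varpi_F^2$. Averaging the equation in time gives $A_+\langle f\rangle=-\mathbf K*r$. Since $A_+$ is injective on bounded functions, $\langle f\rangle=\mathcal K*r$, where $\hat{\mathcal K}=-\hat A^{-1}\hat{\mathbf K}$ on $i\mathbb R$. This symbol decays like a Gaussian in vertical strips. Move the contour of the inverse transform to $\operatorname{Re}\nu=\pm\eta_1$, with $\eta_1$ slightly above $2\eta$. We obtain
$$
\mathcal K(\xi)=O(e^{-\eta_1\xi}),\qquad\mathcal K_1(\xi):=\mathcal K(\xi)-\operatorname{Re}\big(2e^{\nu_0\xi}\operatorname{Res}_{\nu_0}\hat A^{-1}\hat{\mathbf K}\big)=O(e^{\eta_1\xi}).
$$
Hence $e^{-2\eta\xi}\mathcal K_1$ and $e^{2\eta\xi}\mathcal K$ are integrable. The first fact gives the expansion of $\langle w_F\rangle$. For the back, the analogue of $r$ is $O(e^{-2\eta\xi})$, and the second fact gives $|w_B-w^+|\le C\varpi_B^2$. ∎

**Remark 2.** The constants in the bounds on $w_F-w^+$ and $w_B-w^+$ depend on $N$ only through its restriction to a neighborhood of $w^+$ and a bound on the secant matrices. They are uniform over profiles that tend to $w^+$ uniformly.

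### 6.2. Proof of Theorem 2

Put $\varpi_\ell=\rho_\ell\varpi_B$, so that
$$
\varpi_F\varpi_\ell\le e^{-\eta\ell}. \tag{11}
$$
From now on $\phi_3$, $\psi_3$, $\Pi_B$ and the monodromy operator $M_B$ refer to the translated back $\rho_\ell w_B$. The monodromy operator of the front is $M_F$. Constants do not depend on $\ell$.

**Step 1: the approximate solution.** Let
$$W(t)=w_F(t)+\rho_\ell w_B-w^+,\qquad y(t)=\rho_{ct}\Phi_t(W_\ell)-W(t).$$
Then $y(0)=0$ and
$$
y_t=c\partial y-Ly+\mathbf K*[N(W+y)-N(W)+\mathcal E], \tag{12}
$$
where $\mathcal E=N(W)-N(w_F)-N(\rho_\ell w_B)+N(w^+)$. By Lemma 6, $|\mathcal E|\le C\varpi_F\varpi_\ell^2$. Gronwall's inequality and the smoothness of $\mathbf K$ give $y=O(e^{-\eta\ell})$ in every $Y^j$, for $0\le t\le T_*$. Note that
$$y(T_*)=\mathcal P(W_\ell,T_*,d_*,\tau_*)-W_\ell .$$

**Step 2: the linearization.** Evaluate $M$ and the other derivatives of $\mathcal P$ at $(W_\ell,T_*,d_*,\tau_*)$. The function $W+y$ and its space derivative differ from those of the front by $O(\varpi_\ell+e^{-\eta\ell})$, and from those of the back by $O(\varpi_F+e^{-\eta\ell})$. Duhamel's formula yields
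$$
\begin{aligned}
\|(M^n-M_F^n)f\|&\le C_n\big(\|\varpi_\ell f\|+e^{-\eta\ell}\|f\|\big),\\
\|(M^n-M_B^n)f\|&\le C_n\big(\|\varpi_Ff\|+e^{-\eta\ell}\|f\|\big).
\end{aligned}
$$
Split $f=f_1+f_2$ with a cutoff at $\xi=-\ell/2$, so that $\|\varpi_\ell f_1\|+\|\varpi_Ff_2\|\le Ce^{-\eta\ell/2}\|f\|$. By Lemma 6, $\Pi_Bf_1$ and $\Pi_Ff_2$ obey the same bound. Since the front and the back are stable,
$$
\limsup_{\ell\to\infty}\|M^n-\Pi_F-\Pi_B\|\le C\varrho^n\qquad\text{for some }\varrho<1 . \tag{13}
$$
Also $\psi_i(\phi_k)\to\delta_{ik}$ by (11). So Lemma 2 applies with $r=3$. Call the spectral projection $P$.

The same comparisons in the weighted norms, together with (11), give $\|\psi_i(M-1)\|=O(e^{-\eta\ell})$. They also show that $\psi_i(\partial_d\mathcal P)$, $\psi_i(\partial_T\mathcal P)$ and $\psi_i(\partial_\tau\mathcal P)$ are within $O(e^{-\eta\ell})$ of their values at the front ($i=1,2$) or at the back ($i=3$).

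These values are found by differentiating $w=\mathcal P$ along the two families of Lemma 3. Let $T_F(\tau),d_F(\tau)$ be the period and the shift of the front. Then
$$
\big(\psi_i(\partial_d\mathcal P),\psi_i(\partial_T\mathcal P),\psi_i(\partial_\tau\mathcal P)\big)_{i=1,2,3}=\begin{pmatrix}1&0&-d_F'\\0&1&-T_F'\\1&-c&-T_*c_B'\end{pmatrix}+O(e^{-\eta\ell}). \tag{14}
$$
Since $d_F'-cT_F'=T_*c_F'$, the limiting determinant is $T_*\Delta\neq0$.

**Step 3: existence.** We solve
$$
w-\mathcal R(w,T,d,\tau)=0,\qquad\psi_i\big(\mathcal R(w,T,d,\tau)-W_\ell\big)=0\quad(i=1,2,3) \tag{15}
$$
for $(w,d,T,\tau)$. At the approximate solution, the residual is $O(e^{-\eta\ell})$ by (6). Up to a uniformly invertible factor and an error $O(e^{-\eta\ell})$, the derivative there is
$$
(z,s)\mapsto\big((1-M)z-D_{(d,T,\tau)}\mathcal P\,s,\ (\psi_i(z))_i\big),\qquad z\in Y^0,\ s\in\mathbb R^3 .
$$
By Lemma 2 this operator is triangular up to $o(1)$. The last three components determine $Pz$. The projection by $P$ of the first component determines $s$, by (14). Its projection by $1-P$ then determines $(1-P)z$. So the inverse is uniformly bounded.

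Both $\mathcal R$ and $W_\ell$ are bounded in every $Y^j$. Hence all derivatives of (15), including those in $\ell$, are uniformly bounded. For large $\ell$, the implicit function theorem gives a locally unique solution $(w_\ell,T_\ell,d_\ell,\tau(\ell))$ within $O(e^{-\eta\ell})$ of the approximate one. It is smooth in $\ell$, with bounded derivatives of every order.

Since $w_\ell=\mathcal R$, the estimate $w_\ell-W_\ell=O(e^{-\eta\ell})$ holds in every $Y^j$. In particular
$$
\partial w_\ell=\phi_1+\phi_3+o(1),\qquad\dot w_\ell=\phi_2-c\phi_3+o(1), \tag{16}
$$
so these two vectors are independent. As in Lemma 3, both limits of $w_\ell$ equal the continuation of $w^-$. Thus $w_\ell$ is an MTP.

**Step 4: the expansion of $\tau$.** Let $\Psi=\psi_1-c\psi_2-\psi_3$. Expand $\mathcal P-w=0$ about the approximate solution, with a remainder $O(e^{-2\eta\ell})$, and apply $\Psi$. By Step 2,
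$$
T_*\Delta\,(\tau(\ell)-\tau_*)=\Psi(y(T_*))+O(e^{-2\eta\ell}). \tag{17}
$$

Regard (12) as the linearization at the front, forced by $\mathbf K*[\mathcal E+O(\varpi_\ell|y|+|y|^2)]$. By (11), this forcing is $O(e^{-2\eta\ell})$ in the norm $\|\varpi_F\cdot\|$. So $\psi_1(y(T_*))$ and $\psi_2(y(T_*))$ are $O(e^{-2\eta\ell})$.

Now regard (12) as the linearization at the back, whose flow leaves $\psi_3$ invariant. The forcing is the convolution of $\mathbf K$ with
$$
\big(DN(\rho_\ell w_B)-DN(w^+)\big)(w_F(t)-w^+)+O\big(\varpi_\ell\varpi_F^2+\varpi_F|y|+|y|^2\big).
$$
The error term is $O(e^{-2\eta\ell})$ in the norm $\|\varpi_\ell\cdot\|$. Integrate in time and insert the expansion of $\langle w_F\rangle$. Since $\varpi_\ell^2e^{2\eta\xi}\le e^{-2\eta\ell}$, we get
$$
\psi_3(y(T_*))=T_*\operatorname{Re}(Je^{-\nu_0\ell})+O(e^{-2\eta\ell}).
$$
With (17), this proves (5) with $Z=-J/\Delta$ and a remainder $\mathfrak r(\ell)=O(e^{-2\eta\ell})$.

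All derivatives of $\mathfrak r$ are bounded, by Step 3. On $[\ell,\ell+1]$ we have the interpolation inequality
$$\|\mathfrak r^{(j)}\|\le C\|\mathfrak r\|^{1-j/n}\|\mathfrak r\|_{C^n}^{j/n}.$$
Taking $n$ large gives $\mathfrak r^{(j)}=O(e^{-\eta'\ell})$ for every $\eta'<2\eta$. Hence, for large $\ell$, the zeros of $\tau'$ are simple and asymptotic to those of $\operatorname{Re}(\nu_0Ze^{-\nu_0\ell})$. The same inequality applied to $w_\ell-W_\ell$ gives $\partial_\ell w_\ell=\phi_3+o(1)$.

**Step 5: stability.** By Lemma 1, an estimate of the form (13) also holds for the monodromy operator of $w_\ell$. Its spectrum thus consists of three eigenvalues $1,1,m(\ell)$ near $1$, and of a part in a fixed disk of radius less than one.

Normalize the functional of Lemma 4 by $\psi(\phi_3)=-1$. Then $\|\psi-\Psi\|\to0$, by (16) and Lemma 2. Now (9) and (14) give
$$
1-m(\ell)=\tau'(\ell)\,\big(T_*\Delta+o(1)\big).
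$$
So $0<m<1$ where $\Delta\tau'>0$, and $m>1$ where $\Delta\tau'<0$. ∎

## 7. Fronts at infinite gain

### 7.1. Choice of the parameters

Let $\Lambda$ be large. Rescale space so that $\sigma_i=\sqrt\Lambda$. Then $\sigma_e=\varsigma\sqrt\Lambda$, where $\varsigma$ is the prescribed ratio of the two widths. With $\gamma,\alpha,\vartheta>0$ of order one, set
$$
\sigma_1=1,\quad\sigma_2=\Lambda^{-2},\quad\delta_1=\Lambda^{-1/4},\quad\delta_2=\alpha\Lambda^{-2}\delta_1,\quad\tau=\vartheta\Lambda^2,
$$
$$
g=e^{\Lambda/2},\qquad b=\frac{\sqrt{\pi e/2}}{\gamma\Lambda},\qquad\kappa=\gamma\sqrt{\pi/2}\;\frac{\Lambda^2}{\delta_1}.
$$
For small $\varepsilon>0$ and small $\mu$, take
$$
\beta=\frac4\varepsilon,\quad a_{ee}=1,\quad a_{ei}=\frac{bg}\varepsilon,\quad a_{ie}=\varepsilon^2,\quad a_{ii}=\varepsilon g,
$$
$$
\theta_e=\frac{a_{ee}-a_{ei}-\mu/\kappa}2,\qquad\theta_i=\frac{a_{ie}-a_{ii}}2 .
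$$
We use the variables $w=(U,V)$, with $U=2K_e*u-1$ and $V=\frac g\varepsilon(2K_i*v-1)$. Since $2S(I)-1=\tanh(\beta I/2)$, equation (3) becomes
$$
\begin{aligned}
\dot U&=\tau\big(-U+K_e*\tanh(I/\varepsilon)\big),\qquad I=U-bV+\mu/\kappa,\\
\dot V&=-V+gK_i*\big(\varepsilon^{-1}\tanh(\varepsilon(U-V))\big).
\end{aligned} \tag{18}
$$

For $\varepsilon=0$ we replace the two nonlinearities by $\operatorname{sgn}I$ and $U-V$. We consider this limit only on the open set $\mathcal O\subset Y^1$ on which $I$ has nonzero limits and exactly one zero, which is simple. That zero is a $C^k$ function of $w\in\mathcal O\cap Y^k$. So the limiting nonlinearity $\mathcal N_0$ is $C^k$ from $\mathcal O\cap Y^k$ to every $Y^j$, and Lemmas 1, 3 and 4 apply on $Y^1$.

In the rest of this section $\varepsilon=0$. The upper and lower states are $w^\pm=\pm(1,g/(1+g))$. The symmetry $(w,\mu)\mapsto(-w,-\mu)$ exchanges fronts and backs.

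### 7.2. The interface equation

Let
$$A_0(U,V)=\big(-\tau U,\ -V+gK_i*(U-V)\big),\qquad H=(-\tau K_e*\operatorname{sgn},\ 0).$$
The Fourier multiplier of $gK_i$ is $q(k)=e^{\Lambda(1-k^2)/2}>0$. By Wiener's lemma the spectrum of $A_0$ lies in $(-\infty,-1]$, so $e^{sA_0}$ decays exponentially on every $Y^j$.

Given a Lipschitz function $X(t)$, replace $\operatorname{sgn}I$ by $\operatorname{sgn}(X(t)-x)$. The resulting linear equation has the bounded solution
$$
w[X](t)=\int_0^\infty e^{sA_0}\rho_{-X(t-s)}H\,ds. \tag{19}
$$
Put $\Gamma(x,s)=-(1,-b)\cdot(e^{sA_0}H)(x)$. This function is smooth, and it decays exponentially in $s$ with all its derivatives. The condition $I(X(t),t)=0$ reads
$$
\mathcal F[X](t):=\kappa\int_0^\infty\Gamma\big(X(t)-X(t-s),s\big)\,ds=\mu. \tag{20}
$$
If (20) holds and $w[X](t)\in\mathcal O$ for all $t$, with $I>0$ on the left of its zero, then $w[X]$ solves (18).

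We compute $U$ directly and $V$ by Fourier transform, using $\operatorname{sgn}x=\frac2\pi\int_0^\infty\sin(kx)\,dk/k$. This gives
$$
\mathcal F[X](t)=\gamma\int_0^\infty e^{-r}\,\Xi\big(\Lambda^2[X(t)-X(t-r/\tau)]\big)\,dr-\int\frac{\sin\big(k[X(t)-X(t-s)]\big)}{ks}\,d\mathfrak m(k,s).
$$
Here
$$\Xi(z)=\frac{\sqrt{2\pi}}{\delta_1}\int_0^zK_e(y/\Lambda^2)\,dy,$$
and the positive measure $\mathfrak m$ is defined, with $s=s'+r/\tau$, by
$$
\int\varphi\,d\mathfrak m=\frac{\sqrt e\,\Lambda}{\delta_1}\iiint_{(0,\infty)^3}\varphi(k,s)\,s\,\hat K_e(ik)\,q\,e^{-(1+q)s'}e^{-r}\,dk\,ds'\,dr. \tag{21}
$$

Let $\Omega(z)=(1-e^{-z})/z$. Take the $j$-th derivative of $\mathcal F$ at $X=ct$, applied to the velocity perturbations $e^{\lambda_1t},\dots,e^{\lambda_jt}$. It equals $Q_j\,e^{(\lambda_1+\dots+\lambda_j)t}$, where
$$
\begin{aligned}
Q_j(\lambda_1,\dots,\lambda_j)={}&\gamma\int_0^\infty e^{-r}\Big(\frac r\vartheta\Big)^j\,\Xi^{(j)}\Big(\frac{cr}\vartheta\Big)\prod_l\Omega\Big(\frac{\lambda_lr}\tau\Big)\,dr\\
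&-\int(ks)^{j-1}\sin^{(j)}(kcs)\prod_l\Omega(\lambda_ls)\,d\mathfrak m .
\end{aligned} \tag{22}
$$
Steady fronts satisfy $Q_0=\mu$. Note that $\partial_cQ_0=Q_1(0)$ and $\partial_cQ_1(\lambda)=Q_2(\lambda,0)$.

The friction function of (4) is
$$
F(v)=\gamma\Big(v+\alpha\int_0^\infty e^{-y^2/2-y/v}\,dy\Big),\qquad v>0 .
$$
The next lemma, proved in Appendix A, is the form of the reduction to (4) that we need.

**Lemma 7.** *Let $(c,\vartheta,\gamma,\alpha)$ range over a compact subset of $(0,\infty)^4$.*

1. *As $\Lambda\to\infty$, the functions $Q_0,\dots,Q_3$ converge, together with their first derivatives in all variables, to*
$$
Q_j^\infty=\partial_c^j[F(c/\vartheta)]-\int_0^\infty s^{j-1}\sin^{(j)}(cs)\prod_l\Omega(\lambda_ls)\,e^{-s}\,ds .
$$
*The convergence is locally uniform for $\operatorname{Re}\lambda_l>-1/8$.*
2. *There is $R$ such that, for all large $\Lambda$, $Q_1$ has no zero with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge R$.*
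3. *For large $\Lambda$ and $\mu=Q_0$, the function $w[ct]$ lies in $\mathcal O$ and is a steady front.*

At this steady front, the linearization in the moving frame is
$$
Af=A_+f-\mathfrak l(f)\,\partial H,\qquad A_+=c\partial+A_0,\qquad\mathfrak l(f)=\frac{(f_1-bf_2)(0)}{|I'(0)|}. \tag{23}
$$
It is a rank-one perturbation of the generator of an exponentially stable semigroup, so $e^{tA}$ is quasi-compact. Since $|I'(0)|=\int_0^\infty\partial_x\Gamma(cs,s)\,ds$, the perturbation determinant is
$$
1+\mathfrak l\big((\lambda-A_+)^{-1}\partial H\big)=\frac1{|I'(0)|}\int_0^\infty\partial_x\Gamma(cs,s)(1-e^{-\lambda s})\,ds=\frac{\lambda Q_1(\lambda)}{\kappa|I'(0)|}. \tag{24}
$$
Its zeros in $\operatorname{Re}\lambda\ge0$ are the eigenvalues of $A$ there, with their multiplicities (Appendix B). Hence *a steady front is stable if $Q_1$ has no zero in $\operatorname{Re}\lambda\ge0$*. The determinant tends to $1$ at infinity in this half-plane, locally uniformly in $(c,\tau)$.

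### 7.3. A Hopf point

Suppose that $i\omega$ is a simple zero of $Q_1$, and let $\lambda(c,\vartheta)$ be its continuation. Define
$$
\mathcal C=\tfrac12Q_3(i\omega,i\omega,-i\omega)-\frac{Q_2(i\omega,i\omega)\,Q_2(2i\omega,-i\omega)}{2Q_1(2i\omega)}
$$
and the real numbers
$$
h_1=\operatorname{Re}\frac{\mathcal C}{Q_1'(i\omega)},\qquad h_2=\frac{Q_2(i\omega,-i\omega)}{Q_1(0)},
$$
$$
h_3=h_1+h_2\operatorname{Re}\partial_c\lambda,\qquad h_4=\operatorname{Re}\Big(\partial_\vartheta\lambda-\frac{\partial_\vartheta Q_0}{Q_1(0)}\,\partial_c\lambda\Big).
$$

**Proposition 1.** *There is $\omega_0>0$ with the following property. For all large $\Lambda$ there is $(c_0,\gamma,\alpha)$, in a fixed compact subset of $(0.9,1.1)\times(0,\infty)^2$, such that at $c=c_0$ and $\vartheta=1$:*

1. *$Q_0=0$ and $Q_1(0)>0$;*
2. *the only zeros of $Q_1$ in $\operatorname{Re}\lambda\ge0$ are $\pm i\omega_0$, and they are simple;*
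3. *$h_1<0$, while $h_2,h_3,h_4>0$.*

*Proof.* We first treat $\Lambda=\infty$, where
$$
Q_0=F(c/\vartheta)-\arctan c,\qquad Q_1(\lambda)=\frac{F'(c/\vartheta)}\vartheta-\frac1{2\lambda}\log\frac{(1+\lambda)^2+c^2}{1+c^2}.
$$
For $\operatorname{Re}\lambda\ge0$ the logarithm is the principal one. Set $\vartheta=1$.

*The Bogdanov–Takens point.* Let
$$r_0=\sqrt e\int_1^\infty e^{-y^2/2}\,dy=0.6556\ldots$$
We only use $0.65<r_0<0.66$. Integration by parts gives
$$
F(1)=\gamma+\gamma\alpha r_0,\qquad F'(1)=\gamma+\gamma\alpha(1-r_0),\qquad F''(1)=\gamma\alpha(4r_0-3).
$$
The conditions $F(1)=\pi/4$ and $F'(1)=1/2$ form a nonsingular linear system for $(\gamma,\gamma\alpha)$. Its solution satisfies
$$
\gamma\alpha=\frac{\pi/4-1/2}{2r_0-1}>0,\qquad\gamma>0.16,\qquad s_0:=F''(1)+\tfrac12\in(0.11,0.18).
$$
In particular $s_1:=(3s_0-1)/4<0$.

At $c=1$ we now have $Q_0=0$ and
$$
Q_1(\lambda)=\frac{\lambda-\log(1+\lambda+\lambda^2/2)}{2\lambda}=\frac{\lambda^2}{12}-\frac{\lambda^3}{16}+O(\lambda^4),
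$$
$$
Q_2(\lambda_1,\lambda_2)=s_0-\frac{\lambda_1+\lambda_2}4+O(|\lambda_1|^2+|\lambda_2|^2).
$$
A zero of $Q_1$ with $\operatorname{Re}\lambda\ge0$ has $|\operatorname{Im}\lambda|<\pi$, and it satisfies
$$
0=e^\lambda-1-\lambda-\frac{\lambda^2}2=\frac{\lambda^3}2\int_0^1(1-t)^2e^{t\lambda}\,dt .
$$
The integral is positive for real $\lambda$, and has nonzero imaginary part for $0<|\operatorname{Im}\lambda|<\pi$. So the double zero at the origin is the only one.

*The Hopf curve.* For small $\omega>0$, take $c=\sqrt{1+\omega^2/2}$. Then
$$(1+i\omega)^2+c^2=2(1+i\omega/2)^2,\qquad 1+c^2=2|1+i\omega/2|^2 .$$
So $Q_0=Q_1(i\omega)=0$ exactly when
$$
F(c)=\arctan c,\qquad F'(c)=\omega^{-1}\arctan(\omega/2).
$$
These equations determine $(\gamma,\alpha)$, within $O(\omega^2)$ of the values above. Since $Q_1\to F'(c)>0$ at infinity, Rouché's theorem gives item 2.

Write $Q_1(\lambda)=(\lambda^2+\omega^2)\tilde Q(\lambda)$. For arguments of size $O(\omega)$,
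$$
\tilde Q(\lambda)=\tfrac1{12}\big(1-\tfrac34\lambda\big)+O(\omega^2),\qquad\frac{Q_2(\lambda_1,\lambda_2)}{\tilde Q(\lambda_1+\lambda_2)}=12\big(s_0+s_1(\lambda_1+\lambda_2)\big)+O(\omega^2).
$$
We have $Q_1(0)=\omega^2\tilde Q(0)>0$, $Q_1'(i\omega)=2i\omega\tilde Q(i\omega)$ and $Q_1(2i\omega)=-3\omega^2\tilde Q(2i\omega)$. Therefore
$$
\frac{\mathcal C}{Q_1'(i\omega)}=\frac{12(s_0+2i\omega s_1)(s_0+i\omega s_1)}{i\omega^3}+O(\omega^{-1}),
$$
$$
\partial_c\lambda=-\frac{Q_2(i\omega,0)}{Q_1'(i\omega)}=-\frac{6(s_0+i\omega s_1)}{i\omega}+O(\omega).
$$
Also $\partial_\vartheta\lambda=O(\omega^{-1})$ and $\partial_\vartheta Q_0=-\frac12+O(\omega^2)$. It follows that
$$
\omega^2(h_1,h_2,h_3,h_4)=(36s_0s_1,\ 12s_0,\ -36s_0s_1,\ -36s_1)+O(\omega).
$$
Since $s_1<0<s_0$, item 3 holds for a small $\omega=\omega_0$, which we fix.

*Finite $\Lambda$.* Consider the three real equations $Q_0=Q_1(i\omega_0)=0$ for $(c,\gamma,\alpha)$. Their Jacobian is invertible at $\Lambda=\infty$. Indeed $\operatorname{Im}Q_1(i\omega_0)$ depends on $c$ alone, and its zero is simple because
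$$|(1+i\omega)^2+c^2|^2-(1+c^2)^2=\omega^2(\omega^2+2-2c^2).$$
The other two equations form a nonsingular linear system for $(\gamma,\gamma\alpha)$. By Lemma 7(1), the solution and the strict inequalities persist for large $\Lambda$. Item 2 persists by Lemma 7(2) and Rouché's theorem. ∎

### 7.4. A modulated front and a steady back of equal speeds

Fix a large $\Lambda$, take $\gamma,\alpha$ from Proposition 1, and put $\tau_0=\Lambda^2$.

**Proposition 2.** *For $\varepsilon=0$ and every small $\mu>0$, there is $\tau_*$ at which (18) has a front and a back satisfying Hypothesis 1 on $Y^1$. As $\mu\to0$, we have $\tau_*\to\tau_0$ and $c\to c_0$, and the position of the front satisfies $\sup_t|X(t)-ct|\to0$.*

*Proof.* Since $\partial_cQ_0=Q_1(0)>0$, there are steady fronts $\bar w(\tau,\mu)$ of speed $\bar c(\tau,\mu)$ for $(\tau,\mu)$ near $(\tau_0,0)$. Let $\lambda_\star(\tau,\mu)=\lambda(\bar c,\vartheta)$ be their critical eigenvalue. At $(\tau_0,0)$ we have $\partial_\tau\operatorname{Re}\lambda_\star=h_4/\Lambda^2>0$.

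**Step 1: modulated fronts.** Put $X=ct+\tilde X(\omega t)$ in (20), with $\tilde X$ continuous, $2\pi$-periodic and of mean zero. After the substitution $s\mapsto s/\omega$, both (19) and (20) are smooth in $(\tilde X,c,\omega,\tau)$.

The derivative of (20) in $\tilde X$ at $0$ is a nonzero multiple of the identity plus a compact convolution. Its Fourier multipliers are $in\omega Q_1(in\omega)$. At the Hopf point, those with $n\ne0$ vanish only for $n=\pm1$.

We apply the Lyapunov–Schmidt reduction, with the first harmonic of $\dot X$ equal to $2a\cos\omega t$. The coefficient of $e^{2i\omega t}$ in $\dot X$ is then
$$-a^2\frac{Q_2(i\omega,i\omega)}{2Q_1(2i\omega)}+O(a^4).$$
What remains is the mean of (20) and its first harmonic divided by $a$:
$$
Q_0+a^2Q_2(i\omega,-i\omega)+O(a^4)=\mu,\qquad Q_1(i\omega)+a^2\mathcal C+O(a^4)=0. \tag{25}
$$
A shift by half a period shows that both left sides are even in $a$. So they are smooth functions of $a^2$ [Whi43], and we extend them smoothly to $a^2<0$.

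Near the Hopf point, (25) gives
$$
c=\bar c(\tau,\mu)-a^2(h_2+o(1)),\qquad\operatorname{Re}\lambda(c,\vartheta)=a^2(h_1+o(1)), \tag{26}
$$
and hence
$$
\operatorname{Re}\lambda_\star(\tau,\mu)=a^2(h_3+o(1)). \tag{27}
$$
The terms $o(1)$ are smooth and vanish at the Hopf point. Since $h_3\neq0$, the same elimination shows that the Jacobian of (25) in $(c,\omega,a^2)$ is invertible. These three unknowns are thus smooth functions of $(\tau,\mu)$. Where $a^2>0$, formula (19) gives a solution of (18), because $\mathcal O$ is open. It is a modulated front, since $\dot X$ is not constant.

**Step 2: the back.** The function $-\bar w(\tau,-\mu)$ is a back for the parameters $(\tau,\mu)$. The difference of speeds $c(\tau,\mu)-\bar c(\tau,-\mu)$ vanishes at $(\tau_0,0)$. By (26) and (27), its $\tau$-derivative there is $-h_2h_4/(\Lambda^2h_3)\ne0$. It therefore vanishes along a curve $\tau=\tau_*(\mu)$, on which $\Delta\ne0$.

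On this curve,
$$
a^2(h_2+o(1))=\bar c(\tau,\mu)-\bar c(\tau,-\mu)=\mu\Big(\frac2{Q_1(0)}+o(1)\Big).
$$
So $a^2>0$ for small $\mu>0$.

The back has the same linearization as the steady front of speed $c$. Its critical eigenvalues are $\lambda(c,\vartheta)$ and the conjugate. They have negative real part by (26), since $h_1<0$. By continuity, $Q_1$ has no other zero in $\operatorname{Re}\lambda\ge0$. Hence the back is stable.

**Step 3: stability of the front.** We adapt the exchange of stability argument of [CR77]. Since $h_4\ne0$, the modulated fronts $(w,T,d,\tau)$ can be parametrized smoothly by $(a,\mu)$, with $T=2\pi/\omega$. All limits below are taken as $(a,\mu)\to0$ with $a>0$.

Let $A$ be the operator (23) at the Hopf point. By (19) and (26),
$$
w=\bar w+a\zeta+o(a),\qquad\dot w+\bar c\,\partial w=aA\zeta+o(a),\qquad d=\bar cT+O(a^2),
$$
where
$$\zeta=-\frac2{\omega_0}\operatorname{Im}\,(i\omega_0-A_+)^{-1}\partial H .$$
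The vector $\zeta-iA\zeta/\omega_0$ is an eigenvector of $A$ for $i\omega_0$.

By (24), the powers of $e^{2\pi A/\omega_0}$ converge geometrically to a projection $\Pi$ onto $\operatorname{span}\{\partial\bar w,\zeta,A\zeta\}$. By (8) and Lemma 2, the monodromy operator of $w$ has three eigenvalues $1,1,m$ near $1$. The rest of its spectrum lies in a disk of radius less than one. The functional $\psi$ of Lemma 4, suitably normalized, tends to the functional $\psi_0=\psi_0\Pi$ defined by
$$\psi_0(\partial\bar w)=\psi_0(A\zeta)=0,\qquad\psi_0(\zeta)=1.$$

Consider the following function of $(w,T,d,\tau,\mu)$:
$$
\mathcal Z=(M-1)\,\partial_\tau\bar w+T\,\partial_\tau\bar c\;\partial_d\mathcal P+\partial_\tau\mathcal P .
$$
It is $C^1$ with values in $Y^1$ when $w$ varies in $Y^j$ with $j$ large. Differentiating $\mathcal P(\bar w,T,\bar cT,\tau)=\bar w$ in $\tau$ shows that $\mathcal Z=0$ whenever $w=\bar w$ and $d=\bar cT$. At such a point, $D_w\mathcal Z\,\zeta=\partial_\tau(e^{TA(\tau)})\zeta$, where $A(\tau)$ is the linearization at $\bar w(\tau,\mu)$. So, at the modulated front,
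$$
\psi(\mathcal Z)=a\,\psi_0\big(\partial_\tau(e^{TA(\tau)})\zeta\big)+o(a)=aT\,\partial_\tau\operatorname{Re}\lambda_\star+o(a).
$$
For the second equality, differentiate in $\tau$ the eigenvalue equation of $e^{TA(\tau)}$ for $e^{T\lambda_\star}$, apply $\psi_0$, and take real parts.

On the other hand, $\psi(\mathcal Z)=(m-1)\psi(\partial_\tau\bar w)+\psi(\partial_\tau\mathcal P)$. Apply (9) along the curve parametrized by $a$, at fixed $\mu$. We find
$$
(1-m)\,\psi\big(\partial_aw-\partial_a\tau\,\partial_\tau\bar w\big)=\partial_a\tau\;\psi(\mathcal Z).
$$
Differentiating (27) gives $\partial_a\tau\,\partial_\tau\operatorname{Re}\lambda_\star=2a(h_3+o(1))$. In particular $\partial_a\tau\to0$, and the factor of $1-m$ tends to $1$. Therefore
$$
1-m=2Ta^2(h_3+o(1))>0,
$$
and the front is stable. ∎

## 8. Proof of Theorem 1

The parameters are chosen in the following order: $\omega_0$ small, $\Lambda$ large, $\mu>0$ small, $\varepsilon>0$ small. For large $\Lambda$ we have $\delta_1+\delta_2<\delta_0$.

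### 8.1. The front and the back at finite gain

Let $\mathcal N_\varepsilon$ be the nonlinearity of (18).

**Lemma 8.** *For $w\in\mathcal O$ and $\varepsilon\ge0$, the map $\mathcal N_\varepsilon$ and its first derivatives in $(w,\tau)$ are jointly continuous in $(w,\tau,\varepsilon)$, with values in every $Y^j$.*

*Proof.* Only the first component at $\varepsilon=0$ needs an argument. Near a given point of $\mathcal O$, choose $h_0>0$ such that $I-h$ has nonzero limits and a single simple zero for all $|h|\le h_0$. Let $\chi$ be a smooth cutoff supported in $(-h_0,h_0)$ and equal to $1$ near $0$. Define $t_\varepsilon$ by
$$
\tanh(I/\varepsilon)=\int_{\mathbb R}\chi(\varepsilon z)\operatorname{sgn}(I-\varepsilon z)\frac{dz}{2\cosh^2z}+t_\varepsilon(I).
$$
Without the cutoff, the integral would equal the left side. Hence
$$t_\varepsilon'(I)=\frac{1-\chi(I)}{\varepsilon\cosh^2(I/\varepsilon)},$$
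and $t_\varepsilon\to0$ uniformly with all its derivatives.

After convolution with $\tau K_e$, the integral is a weighted average of first components of $\mathcal N_0$, with $\mu/\kappa$ shifted by $-\varepsilon z$. These are jointly $C^1$ in $w$ and the shift. Dominated convergence concludes the proof. ∎

By Lemmas 3 and 8, the front and the back of Proposition 2 persist for small $\varepsilon>0$, and they are stable on $Y^1$. Their speeds converge in $C^1$ as functions of $\tau$. So the speeds still cross transversally, at a nearby value $\tau_*$.

For $\varepsilon>0$, the operator $M-E$ maps $Y^0$ to $Y^1$. The identity
$$M^n=E^n+\sum_{j<n}M^j(M-E)E^{n-1-j}$$
then shows that stability on $Y^1$ implies stability on $Y^0$. This proves Hypothesis 1.

### 8.2. The wake

At $\varepsilon=0$,
$$
\hat A(\nu)=\begin{pmatrix}c\nu-\tau&0\\ q_\nu&c\nu-1-q_\nu\end{pmatrix},\qquad q_\nu=e^{\Lambda(1+\nu^2)/2}.
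$$
Take $\eta=3/(2\Lambda)$ and write $\nu=x/\Lambda+ik$, so that
$$
q_\nu=\exp\Big(\frac{\Lambda(1-k^2)}2+\frac{x^2}{2\Lambda}+ikx\Big).
$$

Let $|x|\le3/2$. If $|k|\le1.04$, then $|kx|<\pi/2$ and $\operatorname{Re}q_\nu>0$. Otherwise $q_\nu$ is exponentially small. In both cases the eigenvalues of $\hat A(\nu)$ have real part below $-1/2$, for large $\Lambda$.

Now let $|x|\le3$ and $\det\hat A(\nu)=0$, that is, $q_\nu=c\nu-1$. Since $|c\nu-1|\ge1/2$, we get $\Lambda(k^2-1)\le C$. Then $|c\nu-1|\le C$, which gives $\Lambda(1-k^2)\le C$. So, up to conjugation, $\nu=i+z/\Lambda$ with $z$ bounded.

As $\Lambda\to\infty$, the equation tends to $e^{iz}=-1+ic$. Its roots are simple, and their real parts are $\pi-\arctan c+2\pi n$, $n\in\mathbb Z$. For $0.9<c<1.1$, exactly one root has $|\operatorname{Re}z|\le3$, and its real part lies in $(2,3)$. Rouché's theorem gives Hypothesis 2 at $\varepsilon=0$.

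For $\varepsilon>0$ the symbol changes continuously, and $\hat A(\nu)-(c\nu-L)$ tends to zero as $|\operatorname{Im}\nu|\to\infty$, uniformly in the strip. So Hypothesis 2 holds for small $\varepsilon$.

### 8.3. The interaction coefficient

We compute the limit of $J$ as $\varepsilon\to0$. The input $I$ does not vanish at $w^+$. Hence the nonlinearity $N$ of (18) converges smoothly near $w^+$, and the secant matrices of Lemma 6 are bounded uniformly in $\varepsilon$. The profiles converge in $Y^1$. By Remark 2, the bounds
$$|r|\le C\varpi_F^2,\qquad|w_B-w^+|\le C\varpi_B^2$$
are uniform in $\varepsilon$.

By dominated convergence, $\hat r(\nu_0)$ tends to its value at $\varepsilon=0$. There $r=(\tau\langle\operatorname{sgn}I-1\rangle,0)$, so
$$
\hat r(\nu_0)=-\frac{2\tau}{\nu_0}\big\langle e^{-\nu_0(X(t)-ct)}\big\rangle\,(1,0).
$$
This is nonzero for small $\mu$, by Proposition 2. Next,
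$$
\hat A(\nu)^{-1}\hat{\mathbf K}(\nu)\binom10=\frac{\hat K_e(\nu)}{c\nu-\tau}\binom1{q_\nu/(1+q_\nu-c\nu)}.
$$
Since $\nu_0=\pm i+O(1/\Lambda)$, we have $\hat K_e(\nu_0)/\delta_1\to e^{-1/2}$ as $\Lambda\to\infty$. By (10), $\mathbf p$ therefore tends, as $\varepsilon\to0$, to a vector $(0,p_2)$ with $p_2\ne0$.

In the definition of $J$, multiply $e^{\nu_0\xi}\mathbf p$ by a smooth cutoff that equals $1$ for $\xi\le R$ and $0$ for $\xi\ge R+1$. For large $R$, this changes $J$ by $O(e^{(\operatorname{Re}\nu_0-2\eta)R})$, uniformly in $\varepsilon$. The truncated function lies in $Y^1$, so Lemmas 3 and 8 allow us to pass to the limit. By (23),
$$
\lim_{\varepsilon\to0}J=-\psi_3(\partial H)\;\mathfrak l(e^{\nu_0\xi}\mathbf p)=\psi_3(\partial H)\,\frac{b\,p_2}{|I'(0)|}.
$$
If $\psi_3(\partial H)$ were zero, then $\psi_3A=0$ would give $\psi_3A_+=0$. This is impossible, because $A_+$ is invertible. So Hypothesis 3 holds for small $\varepsilon$.

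### 8.4. Equilibria and openness

At a clamped equilibrium of (18), the second equation determines $V$ as an odd function of $U$, with slope in $(0,1)$. So $I$ is a function of $U$ with slope in $[1/2,1]$, and $I(0)=\mu/\kappa$ is small. It remains to solve $U=\tanh(I(U)/\varepsilon)$.

On $|U|\le1/2$, the function $I(U)-\varepsilon\operatorname{artanh}U$ has positive derivative and changes sign. On each of the intervals $[-1,-1/2]$ and $[1/2,1]$, the map $U\mapsto\tanh(I(U)/\varepsilon)$ is a contraction of the interval. So there are exactly three equilibria, and all are nondegenerate. The outer two continue $w^\pm$.

Fix $\varepsilon>0$, and let all entries of $p$ vary slightly. The three equilibria persist, and no others appear because all equilibria lie in $[0,1]^2$. Hypothesis 1 persists, at a nearby $\tau_*$, by Lemma 3. Hypothesis 2 persists as in Section 8.2. The coefficient $J$ is continuous in $p$, by the argument of Section 8.3. So the three hypotheses hold on an open set of parameters, and Theorem 2 applies to each point of it. Undoing the rescaling of space restores the prescribed $\sigma_e$ and $\sigma_i$. ∎

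## 9. Discussion

For an open set of parameters, the two-population field has the bifurcation structure suggested by the computations of [HV24]. A branch of MTPs folds infinitely often in $\tau$, its period converges, and its leading edge tends to a modulated front.

Theorem 2 also gives a test for other parameter values. If its hypotheses hold, the widths at successive folds differ asymptotically by $\pi/|\operatorname{Im}\nu_0|$. The ratio of the successive values of $\tau-\tau_*$ tends to $-\exp(-\pi\operatorname{Re}\nu_0/|\operatorname{Im}\nu_0|)$. Both numbers depend only on the mean speed and on the linearization at the upper state.

The regime of Theorem 1 is an extreme one, and we have not estimated the size of the open set. The thresholds are negative, which amounts to a tonic drive. The correction to the Gaussian excitatory kernel is small in mass, but not in height. The upper state is stable, but excitation is saturated there, so it is not inhibition stabilized in the strict sense that it would be unstable without inhibitory feedback.

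We have not verified Hypotheses 1–3 at the values simulated in [HV24], and we do not know whether our branch starts at a Hopf point of steady pulses. The case $\delta_1=\delta_2=0$ also remains open. Within our reduction the concavity of $F$ is essential, since the sign condition $s_0s_1<0$ is equivalent to $-1/2<F''(1)<-1/6$.

## Appendix A. Proof of Lemma 7

**Proof of 1.** We have
$$
\Xi'(z)=e^{-z^2/(2\Lambda^4)}+\alpha e^{-z^2/2}+\frac{1-\delta_1-\delta_2}{\varsigma\Lambda^{1/4}}\,e^{-z^2/(2\varsigma^2\Lambda^5)} .
$$
This converges to $1+\alpha e^{-z^2/2}$, boundedly and locally uniformly with all derivatives. Also $\Omega(\lambda r/\tau)\to1$. By Fubini's theorem,
$$\gamma\int_0^\infty e^{-r}\int_0^{vr}\big(1+\alpha e^{-y^2/2}\big)\,dy\,dr=F(v).$$
So the first term of (22) converges as claimed.

For the second term, note that
$$
\hat K_e(ik)/\delta_1\le C+\Lambda^{1/4}e^{-\varsigma^2\Lambda k^2/2}.
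$$
Integrating (21) in $s'$ and $r$, we get for each $n$
$$
\int(1+k)^ne^{s/2}\,\frac{d\mathfrak m}s\le\frac{C\Lambda}{\delta_1}\int_0^\infty(1+k)^n\,\hat K_e(ik)\frac q{1+q}\,dk\le C_n\Lambda. \tag{28}
$$

Let $\varphi$ be continuous, with $|\varphi|\le C(1+k)^ne^{s/2}$. By (28), replacing the factor $s$ in (21) by $s'$ changes $\int\varphi\,d\mathfrak m$ by $O(\Lambda/\tau)=O(1/\Lambda)$.

Now substitute $k=1+x/\Lambda$. Then $q=e^{-x(1+k)/2}\to e^{-x}$ and $\hat K_e(ik)/\delta_1\to e^{-1/2}$. We have the bounds
$$
\hat K_e(ik)/\delta_1\le C(1+|x|),\qquad\int_0^\infty s'e^{s'/2}\,q\,e^{-(1+q)s'}ds'\le\frac{4q}{(1+q)^2}\le4e^{-|x|/2}.
$$
The first holds because $|x|\ge\Lambda/2$ when $k\le1/2$. Apply dominated convergence, first in $(s',r)$ and then in $x$. This gives
$$
\int\varphi\,d\mathfrak m\to\int_0^\infty\varphi(1,s)\,s\int_{\mathbb R}e^{-x}e^{-(1+e^{-x})s}\,dx\,ds=\int_0^\infty\varphi(1,s)\,e^{-s}\,ds. \tag{29}
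$$

The integrands in (22), and their derivatives in $c$ and $\lambda_l$, are of this type. The argument applies along any convergent sequence of parameters, so the convergence is locally uniform. Finally, $\vartheta$ enters (21) only through $s=s'+r/\tau$. As in (28), the $\vartheta$-derivative of the second term of (22) is $O(\Lambda/\tau)$, which tends to zero.

**Proof of 2.** Let $\operatorname{Re}\lambda\ge0$ and $z=\lambda/\tau$. The first term of $Q_1$ is
$$
\frac\gamma{\vartheta z}\int_0^\infty f(r)(1-e^{-zr})\,dr,\qquad f(r)=e^{-r}\,\Xi'(cr/\vartheta).
$$
Here $0<f\le Ce^{-r}$, and $f\ge C^{-1}$ on $[0,1]$. For small $|z|$ this term is close to $\frac\gamma\vartheta\int rf\,dr$. For $|z|$ bounded below, the real part of the integral is at least $C^{-1}(1-\operatorname{Re}\Omega(z))$, which is bounded below. So the first term has modulus at least $c_1\min(1,\tau/|\lambda|)$, with $c_1>0$ independent of $\Lambda$.

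The second term has modulus at most
$$\int\min\Big(1,\frac2{|\lambda|s}\Big)\,d\mathfrak m .$$
By (29), this is below $c_1/2$ for $|\lambda|\ge R$, if $R$ and $\Lambda$ are large. By (28), it is also at most $C\Lambda/|\lambda|$, which is below $c_1\tau/(2|\lambda|)$ for large $\Lambda$. Hence $Q_1(\lambda)\neq0$.

**Proof of 3.** The first component of the profile is
$$U(\xi)=-2\int_0^\infty e^{-r}\int_0^{\xi+cr/\tau}K_e(y)\,dy\,dr .$$
It is decreasing, and $U'\le-\delta_1/C$ on $[-1,1]$. The second component is
$$
V(\xi)=-\frac{2\delta_1}{\pi\sqrt e\,\Lambda}\int\frac{\sin(k(\xi+cs))}{ks}\,d\mathfrak m .
$$
By (28), $|V'|\le C$. Since $\mathfrak m$ has bounded mass,
$$
V(\xi)=-\frac2\pi\int_0^\infty\hat K_e(ik)\frac q{1+q}\,\frac{\sin k\xi}k\,dk+O(1/\Lambda).
$$
The factor $\hat K_e(ik)\,q/(1+q)$ decreases in $k$ and takes values in $[0,1]$. The second mean value theorem and the boundedness of the sine integral give $|V|\le C$.

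The condition $\mu=Q_0$ means that $I(0)=0$. So $I=U-U(0)-b(V-V(0))$, and $b=O(1/\Lambda)$ is much smaller than $\delta_1$. It follows that $I'<0$ on $[-1,1]$, and that $-I(\xi)\operatorname{sgn}\xi\ge\delta_1/(2C)$ for $|\xi|\ge1$. ∎

## Appendix B. Functional analysis

We use three classical results.

*Wiener's lemma with weights* [GLS90, Chapters 2 and 4]. Let $\eta\ge0$, and let $k$ be a matrix kernel in $L^1(e^{\eta|x|}dx)$. Suppose that $\det(1-\hat k(\nu))\ne0$ for $|\operatorname{Re}\nu|\le\eta$. Then the inverse of $f\mapsto f-k*f$ is $f\mapsto f+k_1*f$, with $k_1$ in the same class.

*Quasi-compact semigroups* [EN00, Section V.3]. Let $A$ be a compact perturbation of the generator of an exponentially stable semigroup. Then its spectrum in $\operatorname{Re}\lambda\ge0$ consists of finitely many eigenvalues of finite algebraic multiplicity. The semigroup $e^{tA}$ decays exponentially on the complementary spectral subspace.

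*The Weinstein–Aronszajn formula* [Kat76, Section IV.6]. Let $Af=A_+f-\mathfrak l(f)h$. In the resolvent set of $A_+$, the isolated eigenvalues of $A$ are the isolated zeros of $1+\mathfrak l((\lambda-A_+)^{-1}h)$. The algebraic multiplicity equals the order of the zero.

**Proof of Lemma 2.** Consider the Banach algebra of bounded sequences of operators, modulo the sequences tending to zero. Its norm is $\limsup_j\|\cdot\|$. Let $\mathbf M$ and $\mathbf\Pi$ be the classes of $(M_j)$ and $(\Pi_j)$.

By (7), $\mathbf M^n\to\mathbf\Pi$. Hence $\mathbf M\mathbf\Pi=\mathbf\Pi\mathbf M=\mathbf\Pi^2=\mathbf\Pi$, and $(\mathbf M-\mathbf\Pi)^n=\mathbf M^n-\mathbf\Pi$. So $\mathbf M-\mathbf\Pi$ has spectral radius at most $\varrho$. For $|z|>\varrho$ and $z\neq1$,
$$
(z-\mathbf M)^{-1}=\frac{\mathbf\Pi}{z-1}+(z-\mathbf M+\mathbf\Pi)^{-1}(1-\mathbf\Pi).
$$

A class is invertible exactly when its terms have uniformly bounded inverses for large $j$. By compactness, this holds uniformly for $z$ in any compact subset of $\{|z|>\varrho,\ z\ne1\}$. This locates the spectrum of $M_j$.

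Integrating around $1$ shows that $(P_j)$ has class $\mathbf\Pi$. Thus $\|P_j-\Pi_j\|\to0$ and $\|(M_j-1)P_j\|\to0$. The invertibility of $1-\mathbf M+\mathbf\Pi$ gives the bound on $\ker P_j$.

Finally, for large $j$, the projection $P_j$ is injective on the span of the $\phi_{i,j}$, and $\Pi_j$ is injective on the range of $P_j$. So $P_j$ has rank $r$. ∎
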